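# Minimax Regret of Policy Advice on a Budget in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In policy advice, a student learns a task while asking a teacher which actions to take. We ask how the student's regret depends on the number $b$ of states it may ask about. Consider a task with $S$ states, $A$ actions, bias span $H$ and a long horizon $T$, and let $k=S-b\ge1$. We give a student that trails its teacher by at most $O\big(k\sqrt{HAT/S}+\sqrt{HkT}\log A\big)$. The first term is necessary even if the questions are adaptive and the teacher is optimal. The second is necessary, up to the factor $\log A$, if the questions are chosen in advance. Regret therefore falls linearly in the budget until roughly $S/A$ states are left, and after that the number of actions hardly matters. The same student has bounded negative transfer from bad teachers.

## 1 Introduction

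A reinforcement learning (RL) agent can learn faster when a teacher suggests actions. Because advice is costly, the advice model of Torrey and Taylor [2013] gives the teacher a budget. Zhan, Bou Ammar and Taylor [2016] extended this model to several teachers, merged them into one *grand-teacher*, and analyzed the student's regret. Their model also has budgets, but their analysis sets each budget equal to the number of states. The student can then copy the entire grand-teacher.

This leaves open what a smaller budget is worth. A count of unknowns suggests an answer. Regret without advice is of order $\sqrt{HSAT}$, so $k$ unadvised states should cost $\sqrt{HkAT}$. That much is indeed unavoidable for any fixed choice of the advised states.

In this paper we show that a student who chooses the advised states at random does better, by a factor as large as $\sqrt A/\log A$. The teacher spends on average a fraction $k/S$ of its time in unadvised states, so the student can afford to explore very little there. The difficulty is that a rarely visited unadvised state may decide where the agent spends the rest of its time. To act well at such a state, the student must evaluate the advised part of the task, and the standard state-by-state approach pays $\sqrt{HST}$ for this. We avoid that cost by cutting the teacher's trajectories into pieces at several random scales. Our contributions are:

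- a student that trails the teacher by $O\big(k\sqrt{HAT/S}+\sqrt{HkT}\log A\big)$, with no factor of $\log T$;
- a lower bound showing that the minimax value is $\Theta\big((1-b/S)\sqrt{HSAT}\big)$ whenever $1-b/S\ge(\log A)^2/A$;
- a lower bound that matches within $O(\log A)$ for every budget when the questions are chosen in advance; and
- a proof that withholding even one piece of advice can cost $\Omega(\sqrt{HT})$, however the questions are chosen.

The upper bound does not need a good teacher. It also limits the harm done by a bad one.

## 2 Preliminaries

### 2.1 Online Learning and Regret

A Markov decision process (MDP) has a state set $\mathcal S$ of size $S\ge2$, a set of $A\ge2$ actions, and an initial state $s^\circ$. Rewards lie in $[0,1]$. The laws of the rewards and transitions are unknown. We assume that the MDP is weakly communicating. Then there are an optimal gain $\lambda^\star$ and a bias $h^\star$ with

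$$\lambda^\star+h^\star(s)=\max_a \mathbb E[r+h^\star(s')\mid s,a]$$

[Puterman, 1994]. A policy is *optimal* if it attains this maximum in every state. The regret of an agent over $T$ steps is $\Delta=\lambda^\star T-\mathbb E\sum_{t=1}^T r_t$. We write $\operatorname{sp}(h)=\max h-\min h$.

### 2.2 Learning without Advice

When $\operatorname{sp}(h^\star)\le H$ and $T$ is large, the minimax regret is $\sqrt{HSAT}$ up to logarithmic factors [Jaksch et al., 2010; Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026a]. This is our baseline. The proofs below do not rely on these results.

## 3 Budgeted Advice Model

A teacher is a deterministic stationary policy $\pi$, and $\Delta^\pi$ is its own regret. It may be a grand-teacher, in which case each question is put to all the underlying teachers.

**Definition 1.** An MDP and a teacher form an *$(H,D)$-instance* if:

1. from every state, including $s^\circ$, the teacher's next visit to $s^\circ$ takes at most $D$ steps in expectation; and
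2. $\operatorname{sp}(h^\star)\le H$ and $\operatorname{sp}(h^\pi)\le H$, where $\lambda^\pi+h^\pi(s)=\mathbb E[r+h^\pi(s')\mid s,\pi(s)]$.

The first condition ensures that $(\lambda^\pi,h^\pi)$ exists. In our upper bound, $D$ affects only how large $T$ must be.

**Definition 2.** A student with budget $b$ may learn $\pi(s)$ for at most $b$ states $s$. An *offline* student chooses these states, possibly at random, before it sees anything of the instance. An *online* student may ask about any state at any time. The *excess regret* of a student is $\Delta-\Delta^\pi$.

With $b=S$, copying the teacher gives zero excess regret. We therefore assume $k=S-b\ge1$.

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. The student knows $S,A,H,D,T$. We assume that $D$ is an integer, that $2\le H\le D$, and that

$$T\ge(SAD)^{C_0}$$

for a sufficiently large absolute constant $C_0$.

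## 4 Learning from Partial Advice

The student works in three stages. It asks about a random set of states, builds extended actions from the answers, and then learns which of them to use. Its target is

$$\Phi=k\sqrt{HAT/S}+\sqrt{HkT}\,\log A .$$

### 4.1 The Option Hierarchy

Order the states uniformly at random and put $J=\lceil\log_2A\rceil$. For $0\le j\le J$, let $W_j$ consist of the first $w_j=\min\{S,2^jk\}$ states. The student asks about every state outside $W_0$.

Let $K=2D\lceil\log_2T\rceil$. For $W\supseteq W_0$, the *option* $(x,a,W)$ takes action $a$ in state $x$ and then follows the advice. It stops on next entering $W\cup\{s^\circ\}$, or after $K$ steps if that comes first. It never needs advice that the student lacks.

The options form the classes below. Options in different classes are treated as distinct. Each option $e$ of class $j$ has a *credit* $B_e=B_j$, which is roughly the regret the student will spend on exploring it.

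| Class $j$ | Options | Credit $B_j$ |
|---|---|---|
| $0$ | $(x,a,\mathcal S)$ for all $x,a$ | $\Phi/(SA)$ |
| $1$ | $(x,\pi(x),W_0)$ for $x\in(W_1\cup\{s^\circ\})\setminus W_0$ | $\sqrt{HkT}/w_0$ |
| $2,\dots,J$ | $(x,\pi(x),W_{j-1})$ for $x\in W_j\setminus(W_{j-1}\cup\{s^\circ\})$ | $\sqrt{HkT}/w_{j-1}$ |
| $J+1$ | $(x,a,W_J)$ for $x\in W_0$ and all $a$ | $\sqrt{HT/(Aw_J)}$ |

For $1\le j\le J$, class $j$ has at most $2w_{j-1}$ options. Class $J+1$ has $kA$ options, and $w_J\ge\min\{S,kA\}$. Hence

$$\sum_eB_e\le C\Phi,\qquad HT\sum_{j=1}^{J+1}\frac{k}{w_{j-1}B_j}\le C\Phi. \tag{1}$$

For $x\in W_J\cup\{s^\circ\}$, let $e_\pi(x)$ be the unique option of positive class that starts with $(x,\pi(x))$. For other $x$, let $e_\pi(x)$ be the class-0 option $(x,\pi(x),\mathcal S)$.

Running these options reproduces the teacher's trajectory $s_0=s^\circ,s_1,\dots$. The random order determines only how this trajectory is cut into options. Let $\tau$ be the time of its first return to $s^\circ$, and let $j(t)$ be the class of the option that acts at time $t$. The next lemma says that the large classes are rarely used.

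**Lemma 1.** *Fix the trajectory and a time $t<\min\{\tau,K\}$. Then $j(t)\ge1$, and over the random order, $\Pr[j(t)=j]\le k/w_{j-1}$ for $1\le j\le J+1$.*

*Proof.* The first option has class $1$ or $J+1$. Up to time $t$, an option of class $i\ge1$ can end only by entering $W_{i-1}$. Its successor either starts in $W_0$ and has class $J+1$, or has a class in $\{1,\dots,i-1\}$. Thus $j(t)\ge1$. The probability bound is trivial for $j=1$.

Suppose $j(t)=j\ge2$. Going backwards from time $t$, the classes increase until we reach an option of class $J+1$, which started in $W_0$. No later state up to time $t$ lies in $W_{j-1}$. So the last state of $W_{j-1}$ among $s_0,\dots,s_t$ exists and belongs to $W_0$.

Given the set $W_{j-1}$, this last state is determined, while $W_0$ is a uniformly random $k$-subset of $W_{j-1}$. ∎

### 4.2 Budgeted Advice Algorithm

Executing an option from $x$ yields a total reward $R$, a duration $L$ and a final state $Y$. A *hypothesis* is a pair $f=(\lambda,g)$ in $\mathcal F=[-1,1]\times[0,2H]^{\mathcal S}$, read as a guess of a gain and a bias. Its residual on this outcome is

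$$\varphi_f=R-\lambda L+g(Y)-g(x).$$

Let $M_{e,n}(f)$ and $Q_{e,n}(f)$ be the sums of $\varphi_f$ and $\varphi_f^2$ over the first $n$ executions of $e$. Define the score

$$I_{e,n}(f)=M_{e,n}(f)+10\big(B_eQ_{e,n}(f)\big)^{1/3}-\frac{8Q_{e,n}(f)}{B_e}+T^{1/4}.$$

The second term is an exploration bonus. The third is a toll on variance, which is heavy for options with little credit.

> **Algorithm 1: Budgeted Advice**
>
> 1. Draw the order, ask about $\mathcal S\setminus W_0$, and form the options.
> 2. For each option $e$, let $n_e$ be the largest power of two not exceeding its number of executions, or $0$ if there are none.
> 3. Call $f\in\mathcal F$ *feasible* if every state $x$ has an option $e(x)$ with $I_{e(x),n_{e(x)}}(f)\ge0$. Select a feasible $f$ with the largest $\lambda$, together with such options. If no hypothesis is feasible, select $f$ and the options arbitrarily.
> 4. Repeatedly execute $e(x)$ from the current state $x$. When some $n_e$ changes, return to step 2.

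The feasible set is compact, so the maximum in step 3 is attained. As with REGAL.C [Bartlett and Tewari, 2009], we do not claim that this step is computationally efficient.

### 4.3 Theoretical Guarantees

**Theorem 1.** *On every $(H,D)$-instance, Algorithm 1 is an offline student with budget $b$ whose regret satisfies*

$$\Delta\le C\Phi+\min\Big\{\Delta^\pi,\ \frac{C\,HSAT\log^2S}{\Phi}\Big\}.$$

*Proof sketch.* The student earns the gains that it selects, up to the total credit $\sum_eB_e$. These gains are at least $\lambda^\pi$ minus a constant times the teacher's average toll. The teacher accumulates variance $O(H)$ per step. By Lemma 1, a share of at most $k/w_{j-1}$ of this variance is charged at the rate $1/B_j$. Both costs are bounded in (1). Comparing with an optimal policy through class 0 gives the other branch of the minimum. Appendix A has the full proof.

Following Zhan et al. [2016], we can measure the teacher by its regret ratio, here $\rho=\Delta^\pi/\sqrt{HSAT}$.

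**Corollary 1.** *Let $\beta=b/S$ and suppose $1-\beta\ge(\log A)^2/A$. Then*

$$\frac{\Delta}{\sqrt{HSAT}}\le C(1-\beta)+\min\Big\{\rho,\ \frac{C\log^2S}{1-\beta}\Big\}.$$

This holds because the first term of $\Phi$ equals $(1-\beta)\sqrt{HSAT}$ and dominates the second in this range.

**Remark 1.** Zhan et al. state a bound of order $(1-\beta+\rho\beta)HS\sqrt{AT}$ up to logarithms. There, $\beta$ is a mixing weight, $\rho$ is measured against REGAL.C, and every state is advised. In Corollary 1, $\beta$ is the fraction of advised states and the baseline is the minimax rate. Negative transfer also stays bounded as $\rho\to\infty$.

## 5 Limits of Advice

We first show that the linear term cannot be improved.

**Theorem 2.** *Let $D\ge2SH$. For every online student with budget $b$, there is an $(H,D)$-instance with an optimal teacher on which*

$$\Delta-\Delta^\pi\ge c\,k\sqrt{HAT/S}.$$

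The linear decrease does not continue to the end. A teacher can steer the agent by a majority vote among its actions at many states, and a single missing answer can hide the outcome of that vote.

**Theorem 3.** *Consider a student with budget $b$. Put $m=k$ if it is offline and $m=1$ if it is online. Let $0<\rho_0\le1$ and $D\ge Hm(C/\rho_0)^{S/m}$. There is an $(H,D)$-instance on which*

$$\Delta^\pi\le\rho_0\sqrt{HmT}\qquad\text{and}\qquad\Delta-\Delta^\pi\ge c\sqrt{HmT}.$$

Both theorems are proved in Appendix B. Together with Theorem 1 they give the following.

**Corollary 2.**

*(a) If $1-b/S\ge(\log A)^2/A$ and $D\ge2SH$, the minimax excess regret is $\Theta\big((1-b/S)\sqrt{HSAT}\big)$. This holds for offline and for online students, whether or not the teacher is promised to be optimal.*

*(b) For every $b<S$ and $D\ge HkC^{S/k}$, the minimax excess regret of offline students is within a factor $O(\log A)$ of*

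$$\sqrt{HkT}\cdot\max\big\{1,\sqrt{kA/S}\big\}.$$

**Remark 2.** Randomization is essential. Suppose an offline student leaves a fixed set of $k\ge2$ states unadvised. Place the $k$-state, zero-budget instance of Theorem 2 on that set, and make the other states unreachable and their advice uninformative. The excess regret is then $\Omega(\sqrt{HkAT})$.

**Remark 3.** The horizons in Theorem 3 are exponential in $S/m$. Part (b) therefore depends on the absence of any factor $\log T$ in Theorem 1.

## 6 Related Work on Advice

The closest work is that of Zhan et al. [2016], compared with ours in Remark 1. Torrey and Taylor [2013] evaluate heuristics for spending a budget experimentally. Azar et al. [2013] compete with the best of several policies, each of which is known at every state.

Golowich and Moitra [2021] give an episodic learner a complete table of predicted action values. Under a condition on these predictions, their regret scales with the square root of the number of misleading entries, and they also obtain robustness to bad predictions. Our student receives actions only, at states of its choice. That choice is what lets it beat the square-root count.

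Expert queries have also been studied in active imitation learning [Judah et al., 2012] and in RL with linear value functions [Amortila et al., 2022]. Best-action queries [Russo et al., 2024; Bacchiocchi et al., 2026] have a budget of rounds rather than of states. To our knowledge, none of these works determines the regret for a budget smaller than $S$.

Several of our tools are borrowed. Options are due to Sutton et al. [1999], and Fruit and Lazaric [2017] studied their regret. The nested random sets and the backward argument in Lemma 1 adapt skip lists [Pugh, 1990]. Credits and tolls extend the unbalanced bandit indices of Lattimore [2015], which build on MOSS [Audibert and Bubeck, 2009]. Zamir et al. [2026b] removed logarithms from episodic regret by weighting failures of optimism by occupancy, and Lemma 5 uses the same principle. Controlling the variance of the error in a value function goes back to Azar et al. [2017].

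The lower bounds use the two-state construction of Jaksch et al. [2010]. Theorem 3 also uses the standard hard distribution for majority in query complexity.

## 7 Conclusion and Future Work

Up to constants, the worst-case regret is proportional to the fraction of unadvised states until roughly $S/A$ of them remain. Beyond that point, the offline rate is $\sqrt{HkT}$ up to a factor $\log A$.

Two questions remain open for $k<S/A$. For online students, our bounds are $\Omega\big(\sqrt{HT}+k\sqrt{HAT/S}\big)$ and $O\big(\sqrt{HkT}\log A\big)$. They nearly meet at both ends of this range, but not between them. Also, Theorem 3 uses a slightly suboptimal teacher with a long return time, so the linear law may extend further for optimal teachers or for small $D$. An efficient planner and a smaller burn-in would be useful as well.

## A Proof of Theorem 1

We write $\mathrm{poly}$ for deterministic quantities bounded by a fixed polynomial in $S,A,D,\log T$. We choose $C_0$ so large that each such quantity below is at most $T^{1/20}$. Every credit lies between $\sqrt T/\mathrm{poly}$ and $\mathrm{poly}\sqrt T$, and step 3 is run at most $\mathrm{poly}$ times.

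Normalize $h^\star$ and $h^\pi$ to have minimum $1$. Put $f^\star=(\lambda^\star,h^\star)$ and $f^\pi=(\lambda^\pi,h^\pi)$. Given the order, draw in advance an independent i.i.d. sequence of outcomes for each option. With expectations taken over a fresh outcome of $e$, define

$$\mu_e(f)=\mathbb E\varphi_f,\qquad q_e(f)=\mathbb E\varphi_f^2,\qquad d_e(f,f')=\mathbb E(\varphi_f-\varphi_{f'})^2 .$$

Let $\bar M_{e,n}(f)=M_{e,n}(f)-n\mu_e(f)$. We drop subscripts when they are clear. Note that $|\varphi_f|\le4K$. Optional stopping gives $\mu_e(f^\star)\le0$ for every $e$, and $\mu_{e_\pi(x)}(f^\pi)=0$ for every $x$.

**Lemma 2.** *With probability at least $1-1/T$, for all options, all $n\le T$ and all $f,f'\in\mathcal F$, writing $d=d(f,f')$,*

$$\tfrac14nq(f')-\tfrac12nd-\mathrm{poly}\le Q(f)\le4nq(f')+4nd+\mathrm{poly},$$

$$|\bar M(f)-\bar M(f')|\le\mathrm{poly}\,(\sqrt{nd}+1).$$

*Proof.* Take a grid of mesh $1/T$ in $\mathcal F$. The logarithm of its size is $\mathrm{poly}$. Apply Bernstein's inequality to $\varphi_f^2$, whose variance is at most $16K^2q(f)$, and to $\varphi_f-\varphi_{f'}$, whose variance is at most $d$. A union bound gives, on the grid, the second claim and

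$$\tfrac12nq(f)-\mathrm{poly}\le Q(f)\le2nq(f)+\mathrm{poly}.$$

Rounding to the grid changes each residual by at most $(K+2)/T$, so both bounds extend to $\mathcal F$. Finally, use $\frac12q(f')-d\le q(f)\le2q(f')+2d$. ∎

**Lemma 3.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean zero, variance at most $q$ and $|\xi_i|\le8K$. Let $B\ge8K$. There is a random variable $\zeta\ge1$, with $\Pr[\zeta>z]\le2e^{-z}$ for $z\ge1$, such that for all $n$,*

$$\sum_{i\le n}\xi_i\le\min\Big\{\frac{nq}B+5\zeta(Bnq)^{1/3},\ \frac{4\zeta^2nq}B+6(Bnq)^{1/3}\Big\}+8K(\zeta+\log_2B).$$

*Proof.* Write $X_n$ for the sum. For $j\ge0$ put $\eta_j=\min\{4^j/B,1/(8K)\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\eta_jX_n-\eta_j^2qn)$ is a supermartingale. By Ville's inequality and a union bound,

$$\zeta=\max\Big\{1,\ \sup_{j,n}(\eta_jX_n-\eta_j^2qn-j)\Big\}$$

has the stated tail. Put $y=nq/B^2$, which we may assume is positive. For every $j\ge0$,

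$$X_n\le B\big(4^jy+(\zeta+j)4^{-j}\big)+8K(\zeta+\log_2B).$$

This is immediate if $\eta_j=4^j/B$. Otherwise, use the first index at which $\eta$ reaches its cap, which is at most $\log_2B$.

The least $j$ with $2^j\ge y^{-1/3}$ gives the first bound, because $\zeta+j\le\zeta2^j$. The least $j$ with $2^j\ge\max\{\zeta,y^{-1/3}\}$ gives the second, because then $\zeta+j\le2\cdot2^j$. ∎

For each option $e$, apply Lemma 3 with $B=B_e$ to the centered versions of $\varphi_{f^\star}$, $-\varphi_{f^\star}$ and $-\varphi_{f^\pi}$. Take $q=q_e(f^\star)$ or $q=q_e(f^\pi)$ accordingly. Let $\zeta_e$ be the largest of the three resulting variables. Given the order, $\Pr[\zeta_e>z]\le6e^{-z}$.

Let $G$ be the event that the bounds of Lemma 2 hold and that $\max_e\zeta_e\le\mathrm{poly}$. Then $\Pr[G]\ge1-2/T$.

**Lemma 4.** *Let $f_0=(\lambda_0,h_0)$ be $f^\star$ or $f^\pi$. For each state $x$, let $e(x)$ be an option from $x$ with $\mu_{e(x)}(f_0)=0$, and put*

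$$\kappa(x)=36\,\zeta_{e(x)}^2\,q_{e(x)}(f_0)/B_{e(x)}.$$

*Suppose that $\bar\kappa\ge0$ and $\psi:\mathcal S\to\mathbb R$ are at most $\mathrm{poly}/\sqrt T$ in absolute value, and that under each $e(x)$,*

$$\kappa(x)+\mathbb E\psi(Y)-\psi(x)\le\bar\kappa\,\mathbb EL. \tag{2}$$

*Then on $G$, the hypothesis $f_1=(\lambda_0-\bar\kappa,\ h_0-\psi)$ is always feasible.*

*Proof.* The normalization of $h_0$ ensures $f_1\in\mathcal F$. Fix $x$ and write $q=q_{e(x)}(f_0)$. By (2), $\mu(f_1)\ge\kappa(x)$. Also $n\,d(f_0,f_1)\le\mathrm{poly}$ for $n\le T$. Lemma 2 and the second bound of Lemma 3 give

$$M(f_1)\ge n\kappa(x)-4\zeta^2nq/B-6(Bnq)^{1/3}-\mathrm{poly},$$

$$nq/4-\mathrm{poly}\le Q(f_1)\le4nq+\mathrm{poly}.$$

Since $10\cdot4^{-1/3}>6$ and $36\zeta^2\ge4\zeta^2+32$, we obtain $I(f_1)\ge T^{1/4}-\mathrm{poly}\,T^{1/6}\ge0$. ∎

**Lemma 5.** *There are nonnegative random variables $\bar\kappa^\pi$ and $\bar\kappa^\star$ with*

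$$\mathbb E\bar\kappa^\pi\le C\Phi/T,\qquad\mathbb E\bar\kappa^\star\le CHSA\log^2S/\Phi .$$

*On $G$, both are at most $\mathrm{poly}/\sqrt T$, and every selected gain is at least $\max\{\lambda^\pi-\bar\kappa^\pi,\ \lambda^\star-\bar\kappa^\star\}$.*

*Proof.* Let $(\lambda,h)$ be $f^\star$ or $f^\pi$, and consider one step of the corresponding policy from $s$. Since $|\mathbb Eh(s')-h(s)|\le1$ and $0\le h\le2H$,

$$\sigma^2(s):=\mathbb E\big(r-\lambda+h(s')-h(s)\big)^2\le2+2\,\mathbb E\big(h(s')-h(s)\big)^2\le9H+2\big(\mathbb Eh(s')^2-h(s)^2\big). \tag{3}$$

*The optimal policy.* Let $e(x)$ be the class-0 option of an optimal action, and put $\eta=36\max_x\zeta_{e(x)}^2/B_0$. By (3), condition (2) holds with $\bar\kappa^\star=9H\eta$ and $\psi=-2\eta(h^\star)^2$. Moreover, $\mathbb E\max_x\zeta_{e(x)}^2\le C\log^2S$. Lemma 4 now gives the claims about $\bar\kappa^\star$.

*The teacher.* Take $e=e_\pi$ and hold the function $\kappa$ fixed. Run these options from $x$, with fresh outcomes, until the next visit to $s^\circ$. Every such visit ends an option. Let $V(x)$ be the expected sum of $\kappa$ over the options executed, and let $U(x)\le D$ be the expected duration. Set

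$$\bar\kappa^\pi=V(s^\circ)/U(s^\circ),\qquad\psi=V-\bar\kappa^\pi U.$$

Then $\psi(s^\circ)=0$, and conditioning on the first option gives equality in (2). Also $\bar\kappa^\pi\le\max\kappa$ and $|\psi|\le D\max\kappa$, so Lemma 4 applies on $G$.

It remains to bound $\mathbb E\bar\kappa^\pi$. By orthogonality of martingale differences, $q_{e_\pi(x)}(f^\pi)$ is the expected sum of $\sigma^2(s_t)$ over the steps of that option. Averaging first over the variables $\zeta_e$, we get

$$\mathbb E\bar\kappa^\pi\le\frac C{\mathbb E\tau}\,\mathbb E\sum_{t<\tau}\frac{\sigma^2(s_t)}{B_{j(t)}}.$$

The expectation on the right is over the order and an independent trajectory of the teacher.

Markov's inequality, applied to blocks of $2D$ steps, gives $\Pr[\tau>K]\le1/T$. So the steps $t\ge K$ contribute at most $\mathrm{poly}\,T^{-3/2}$. For the other steps, condition on the trajectory and apply Lemma 1. Summing (3) over a cycle gives $\mathbb E\sum_{t<\tau}\sigma^2(s_t)\le9H\,\mathbb E\tau$. Therefore, by (1),

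$$\mathbb E\bar\kappa^\pi\le CH\sum_{j=1}^{J+1}\frac k{w_{j-1}B_j}+\mathrm{poly}\,T^{-3/2}\le C\Phi/T.\qquad∎$$

Now index by $i$ the executions that the student starts during its $T$ steps, and let the last one finish. Write $e_i$, $x_i$, $(R_i,L_i,Y_i)$ and $f_i=(\lambda_i,g_i)$ for the option, starting state, outcome and hypothesis of execution $i$.

**Lemma 6.** $\ \mathbb E\sum_i(\lambda_iL_i-R_i)\le C\Phi$.

*Proof.* Put $\nu_i=(-\mu_{e_i}(f_i))_+$, $d_i=d_{e_i}(f_i,f^\star)$ and $\Lambda=\mathbb E\sum_i\nu_i$. We have

$$\lambda_iL_i-R_i=-\varphi_{f_i}+g_i(Y_i)-g_i(x_i).$$

The terms in $g_i$ telescope between runs of step 3. So the quantity in the lemma is at most $\Lambda+\mathrm{poly}$.

*Step 1: bounding $\Lambda$ by the $d_i$.* Work on $G$. Let $e=e_i$ and $q=q_e(f^\star)$, and suppose that $n=n_e\ge1$ at execution $i$. A feasible hypothesis exists by Lemma 5, so $I_{e,n}(f_i)\ge0$. This gives

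$$-n\mu(f_i)\le10\big(BQ(f_i)\big)^{1/3}-8Q(f_i)/B+T^{1/4}+\bar M(f_i).$$

Apply Lemma 2 with $f'=f^\star$, and apply the first bound of Lemma 3 to $\bar M(f^\star)$. We find

$$-n\mu(f_i)\le C\zeta_e(Bnq)^{1/3}-\frac{nq}B+C(Bnd_i)^{1/3}+\frac{4nd_i}B+\mathrm{poly}\big(\sqrt{nd_i}+T^{1/4}\big).$$

Next use $(Bnd_i)^{1/3}\le nd_iT^{-1/4}+(BT^{1/4})^{1/2}$ and $\sqrt{nd_i}\le nd_iT^{-1/4}+T^{1/4}$. With $y=nq/B_e^2$, this yields

$$n\nu_i\le B_e\big(C\zeta_ey^{1/3}-y\big)_++\mathrm{poly}\big(nd_iT^{-1/4}+T^{3/8}\big).$$

For each power of two $n$, the pair $(e,n)$ occurs in at most $n$ executions. The first term vanishes when $y>(C\zeta_e)^{3/2}$. Its sum over powers of two is thus dominated by a geometric series, and is at most $CB_e\zeta_e^{3/2}$.

Each option is executed at most once with $n_e=0$, and $\nu_i\le4K$ always. So those executions and the complement of $G$ contribute only $\mathrm{poly}$. By (1),

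$$\Lambda\le C\Phi+\mathrm{poly}\Big(T^{-1/4}\,\mathbb E\sum_id_i+T^{3/8}\Big). \tag{4}$$

*Step 2: bounding the $d_i$ by $\Lambda$.* Put $u_i=g_i-h^\star+2H+1$, which takes values in $[1,4H+1]$. Let $Z_i=u_i(Y_i)-u_i(x_i)$, and let $\mathbb E_i$ denote expectation given the history before execution $i$. Then $\varphi_{f_i}-\varphi_{f^\star}=Z_i-(\lambda_i-\lambda^\star)L_i$. Since $\mu_{e_i}(f^\star)\le0$ and $1\le L_i\le K$,

$$\mathbb E_iZ_i\ge-\nu_i+(\lambda_i-\lambda^\star)_+-K(\lambda^\star-\lambda_i)_+.$$

Combine this with the identity $u_i(Y_i)^2-u_i(x_i)^2=Z_i^2+2u_i(x_i)Z_i$ to get

$$d_i\le2K^2\big(\mathbb E_iZ_i^2+2|\lambda_i-\lambda^\star|\big)\le2K^2\,\mathbb E_i\big[u_i(Y_i)^2-u_i(x_i)^2\big]+\mathrm{poly}\big(\nu_i+(\lambda^\star-\lambda_i)_+\big).$$

The squares telescope between runs of step 3. On $G$, Lemma 5 gives $(\lambda^\star-\lambda_i)_+\le\mathrm{poly}/\sqrt T$. Hence $\mathbb E\sum_id_i\le\mathrm{poly}(\Lambda+\sqrt T)$.

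Substituting in (4) gives $\Lambda\le C\Phi+\Lambda/2+\mathrm{poly}\,T^{3/8}$. Since $\Lambda$ is finite, $\Lambda\le C\Phi$. ∎

**Proof of Theorem 1.** We have $T\le\sum_iL_i\le T+K$, and the student earns at least $\sum_iR_i-K$. By Lemmas 5 and 6,

$$\lambda^\pi T-\mathbb E\sum_tr_t\le C\Phi+(T+K)\,\mathbb E\bar\kappa^\pi+\mathrm{poly}\le C\Phi .$$

The teacher earns at most $\lambda^\pi T+H$ in expectation, so $\Delta\le\Delta^\pi+C\Phi$. The same calculation with $\lambda^\star$ and $\bar\kappa^\star$ gives the other bound. ∎

## B Proofs of Theorems 2 and 3

Both constructions hide a small reward $\delta$ in the transitions.

**Lemma 7.** *Suppose that the reward in state $s$ is $\frac12+y(s)$ with $|y|\le\frac12$, and that*

$$\mathbb E[y(s')\mid s,a]=\gamma\big((1-2/H)\,y(s)+\delta(s,a)\big),$$

*where $1-1/H\le\gamma\le1$ and $0\le\delta\le2\varepsilon$. Suppose also that every policy satisfies condition 1 of Definition 1, and that $\varepsilon D\le1/8$. Put $\alpha=1-\gamma(1-2/H)$ and $\Gamma=\gamma/\alpha\in[H/6,H/2]$. Then:*

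1. *Every agent's expected total reward is within $H/2$ of $T/2+\Gamma\,\mathbb E\sum_t\delta(s_t,a_t)$.*
2. *Every stationary policy has bias $y/\alpha+v$ with $\operatorname{sp}(v)\le H/4$. In particular, every teacher gives an $(H,D)$-instance.*

*Proof.* We have $2/H\le\alpha\le3/H$ and

$$y(s)=\Gamma\delta(s,a)+\big(y(s)-\mathbb E[y(s')\mid s,a]\big)/\alpha.$$

Summing over time proves the first claim. The identity also shows that $v$ is the policy's bias for the reward $\Gamma\delta\in[0,H\varepsilon]$. Summing this reward, minus its gain, up to the next visit to $s^\circ$ gives $|v|\le H\varepsilon D\le H/8$. The MDP is unichain, and hence weakly communicating. ∎

A *noisy move* from a state with $y=\pm\frac12$ makes the next value of $y$ equal to $+\frac12$ with probability $\frac12+(1-2/H)y+\delta$, and equal to $-\frac12$ otherwise. This probability lies in $[\frac1{2H},1-\frac1{2H}]$. Two noisy moves that differ only in $\delta$ therefore have Kullback–Leibler divergence at most $16H\varepsilon^2$. In both proofs, $\varepsilon D\le1/8$ follows from the assumption on $T$.

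### Proof of Theorem 2

*Construction.* Give $y=+\frac12$ to $\lceil S/2\rceil$ states and $y=-\frac12$ to the others. Every step is a noisy move, after which the next state is uniform among those with the new sign. Every policy reaches $s^\circ$ within $2SH$ expected steps.

Put $n=\lfloor T/(12S)\rfloor$ and $\varepsilon^2=(A-1)/(Hn)$. Independently for each $s$, let $\pi(s)=1$ with probability $\frac12$, and otherwise let $\pi(s)$ be uniform on $\{2,\dots,A\}$. Set $\delta(s,1)=\varepsilon$. If $\pi(s)\ne1$, set $\delta(s,\pi(s))=2\varepsilon$. All other values of $\delta$ are zero.

Apply Lemma 7 with $\gamma=1$. The average of $h^\star$ over the positive states exceeds its average over the negative states by at least $H/4$. So $\pi$ is optimal, and every other action has Bellman gap at least $\varepsilon H/4$. If $N$ counts the student's deviations from $\pi$, then

$$\Delta-\Delta^\pi\ge\varepsilon H\,\mathbb EN/4-2H. \tag{5}$$

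*The cost of not asking.* Fix a state $s$ and the values of $\pi$ elsewhere. Stop the interaction when the student has acted $n$ times in $s$, when it asks about $s$ (before the answer), or at time $T$, whichever comes first. Let $F_s$ be the event that it has acted $n$ times in $s$ by then.

Let $P_a$ be the law of the stopped transcript when $\pi(s)=a$. Let $N_a$ count the plays of $a$ at $s$ in this transcript, and put $v_a=\mathbb E_a\sum_{a'\ne a}N_{a'}$. For $a\ne1$, the chain rule gives

$$\mathrm{KL}_a:=\mathrm{KL}(P_1\|P_a)\le16H\varepsilon^2\,\mathbb E_1N_a.$$

The average of $\mathrm{KL}_a$ over $a\ne1$ is therefore at most $16v_1/n$.

Let $F'=F_s\cap\{N_1\ge n/2\}$. Markov's inequality gives $P_1(F_s\setminus F')\le2v_1/n$ and $P_a(F')\le2v_a/n$. Squared Hellinger distance is at most divergence, so $\big(\sqrt{P_1(E)}-\sqrt{P_a(E)}\big)^2\le\mathrm{KL}_a$ for every event $E$. Thus

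$$P_1(F_s)\le\frac{2v_1+4v_a}n+2\,\mathrm{KL}_a,\qquad P_a(F_s)\le2P_1(F_s)+2\,\mathrm{KL}_a.$$

Averaging over the prior and summing over $s$ gives $\mathbb EN\ge cn\sum_s\Pr[F_s]$.

*Every state is visited.* The probability of changing sign always lies in $[\frac1{2H},\frac3{2H}]$, and the numbers of changes in the two directions differ by at most one. By Azuma's inequality, with probability at least $\frac34$ each sign is occupied for at least $T/4-CH\sqrt T\ge T/5$ steps.

The successive states drawn with a given sign are i.i.d. uniform. By Hoeffding's inequality, with probability at least $\frac34$ every state occurs at least $n$ times among the first $\lceil T/6\rceil$ draws of its sign.

When both events hold, $F_s$ occurs at every state that is never asked about, and there are at least $k$ of these. So $\mathbb EN\ge cnk$. By (5), the excess regret averaged over the prior is at least $ck\sqrt{HAT/S}$. ∎

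### Proof of Theorem 3

If $S<10m$, the claim follows from Theorem 2. Otherwise put

$$n=\lfloor S/m\rfloor-4\ge\frac S{2m},\qquad z=\lfloor n/2\rfloor,\qquad\theta=c_1\rho_0,\qquad\omega=2^{-n}\theta^{2z+1},$$

$$\ell=H+\frac n{\theta\omega},\qquad\varepsilon=10^{-3}\sqrt{\frac m{HT}},$$

where $c_1$ is a small absolute constant.

*Construction.* There are $m$ blocks. Each has a chain $x_1,\dots,x_n$ of states with $y=0$, and two *rooms* labeled $+$ and $-$. A room has two states, with $y=\pm\frac12$, and is always entered at a uniformly random one of them. Leftover states have $y=0$, are never entered, and can be left only by a reset. The initial state is $x_1$ of the first block.

At each step a *reset* occurs with probability $1/\ell$, independently of everything else. It chooses a uniformly random block and moves to that block's $x_1$, its room $+$ or its room $-$, each with probability $\frac13$. In the absence of a reset, the dynamics are as follows.

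- In a room, the agent makes a noisy move within that room.
- At $x_i$, action 1 succeeds with probability $\frac12$, and every other action succeeds with probability $\theta^2/2$. Success leads to $x_{i+1}$, or to room $+$ if $i=n$. Failure leads to room $-$ with probability $\omega$, and otherwise to $x_1$.

The teacher uses only actions 1 and 2. At room states its actions are independent and uniform. Independently in each chain, the set where it uses action 2 is uniform among all subsets of size $z$ or $z+1$. The *correct* room of the block is $+$ if this size is $z$, and $-$ otherwise. Define

$$\delta(s,a)=\varepsilon\,\mathbf 1\{s\text{ is in a correct room}\}+\varepsilon\,\mathbf 1\{s\text{ is in a room and }a=\pi(s)\}.$$

Every policy reaches $s^\circ$ within $3m\ell\le Hm(C/\rho_0)^{S/m}$ expected steps. So Lemma 7 applies with $\gamma=1-1/\ell$.

Call a chain state *pivotal* if exactly $z$ other states of its chain use action 2. A fixed chain state is pivotal with probability at least $\min\{(n-z)/n,(z+1)/n\}\ge\frac12$. Given all the teacher's other actions, its action at a pivotal state is uniform and determines the correct room.

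*The loss.* Call a step *free* if the most recent reset went to the start of a chain, or if no reset has yet occurred. Define

$$\mathcal L=\#\{\text{free steps outside the correct rooms}\}+\#\{\text{steps that are not plays of }\pi\text{ in a room}\}\le2T.$$

The sum $\sum_t\delta(s_t,a_t)+\varepsilon\mathcal L$ depends only on the teacher and the resets. Write $\mathcal L^\pi$ for the teacher's own loss. Since every agent's loss is nonnegative, Lemma 7 gives

$$\Delta-\Delta^\pi\ge\Gamma\varepsilon(\mathbb E\mathcal L-\mathbb E\mathcal L^\pi)-H,\qquad\Delta^\pi\le\Gamma\varepsilon\,\mathbb E\mathcal L^\pi+2H. \tag{6}$$

One attempt by the teacher crosses a chain with probability $\omega/\theta$ if room $+$ is correct, and with probability $\omega\theta$ otherwise. Without resets, the teacher therefore ends in the wrong room with probability at most $2\theta$. It leaves the chain within $n/\omega$ expected steps. Hence

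$$\mathbb E\mathcal L^\pi\le2\theta T+2(n/\omega)(T/\ell+1)\le6\theta T.$$

Now $\Gamma\varepsilon T$ is of order $\sqrt{HmT}$. By (6), it suffices to prove that $\mathbb E\mathcal L\ge cT$ under the prior, with $c$ independent of $\theta$, and then to take $c_1$ small.

We use one concentration fact. Suppose a count is a sum over time of indicators that regenerate at each reset. Then its mean is within $\ell$ of its stationary value, and its variance is at most $2\ell T$. Since $T$ is large, Chebyshev's inequality applies to all the counts below.

*Offline students ($m=k$).* Relabel the states uniformly at random. The unadvised set then contains a uniformly random $k$-set that is independent of the teacher. Fix a block. Its chain has an unadvised state with probability at least $1-(1-n/S)^k>\frac13$. The first such state is pivotal with probability at least $\frac12$.

Independently, with probability at least $\frac12$, the resets give this block at most $2T/m$ steps in total and $F\ge T/(4m)$ free steps.

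Suppose all these events hold. Condition on the labels, the student's random seed, the resets, and the teacher's actions except at that pivotal state. Two equally likely cases remain, and they give the same advice. Their transcripts have divergence at most $16H\varepsilon^2\cdot2T/m$, so their total variation distance is at most $\frac12$.

Let $N^+$ count the free steps spent in the block's room $+$. Let $\mathbb E_+$ and $\mathbb E_-$ refer to the cases in which room $+$ and room $-$ are correct. The block's expected loss is at least

$$\tfrac12\big(\mathbb E_+[F-N^+]+\mathbb E_-[N^+]\big)\ge F/4 .$$

Summing over the blocks gives $\mathbb E\mathcal L\ge T/192$.

*Online students ($m=1$).* There are no leftover states. After time $T$, let the student ask further questions until exactly one state $u$ remains.

Let $P$ be the joint law of the teacher, the resets and the transcript. Let $P_0$ be the corresponding law when $\delta$ is replaced by zero. Pinsker's inequality bounds their total variation distance by $\sqrt{8H\varepsilon^2T}<0.003$.

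Work under $P_0$, where the transitions reveal nothing about the teacher. List the chain states in the order in which they are asked about, putting $u$ last if it is one of them. The prior on the chain is exchangeable, so the answers in this order have the same law as in a fixed order. The last chain state is therefore pivotal with probability at least $\frac12$.

It follows that with probability at least $\frac12$, $u$ is a room state or a pivotal chain state. In either case, $\pi(u)$ is uniform on $\{1,2\}$ given the transcript and the resets. If $u$ is a room state, the conditional expected loss is at least half the number of visits to $u$. If $u$ is pivotal, it is at least half the number of free steps.

In stationarity, free steps make up $\frac13$ of the time, and non-free steps at each room state make up $\frac16$. With probability at least $\frac34$, all five of these counts exceed $T/8$. Thus $\mathbb E_0\mathcal L\ge T/64$, and

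$$\mathbb E\mathcal L\ge T/64-0.006\,T\ge cT.\qquad∎$$
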